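\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A short proof of the reduction theorem for linear\\
port-Hamiltonian descriptor systems of index at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beattie, Mehrmann, Xu and Zwart showed that a linear time-varying port-Hamiltonian descriptor system of differentiation-index at most one, with leading coefficient of constant rank, splits into an algebraic constraint and an implicit port-Hamiltonian ordinary differential equation (ODE) with the same Hamiltonian. A shorter proof is given, under the same assumptions and with the same coefficient formulas. The port-Hamiltonian conditions are expressed through one quadratic form, which does not change when the constraint is solved. No decoupling normal form is needed. The method also applies to higher-index systems whose solutions are parametrized by the state of an ODE and by the input, without input derivatives. That ODE is port-Hamiltonian with the inherited Hamiltonian exactly when this Hamiltonian has constant rank.
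\end{abstract}

\section{Introduction}

Energy-based models of circuits, pipe networks and mechanisms usually contain algebraic constraints. For linear time-varying models of this kind, Beattie, Mehrmann, Xu and Zwart \cite{BMXZ} introduced \emph{port-Hamiltonian descriptor systems} (pHDAEs),
\begin{equation}\label{sys}
\begin{aligned}
E\dot x&=[(J-R)Q-EK]x+(B-P)u,\\
y&=(B+P)^TQx+(S+N)u,
\end{aligned}
\end{equation}
with Hamiltonian $\mathcal H(x)=\frac12x^TQ^TEx$. Both $E$ and $Q$ may be singular, and $J$ need not be skew-symmetric. Their main theorem \cite[Theorem~19]{BMXZ} concerns systems of differentiation-index at most one in which $E$ has constant rank. It states that eliminating the algebraic variables leaves an implicit port-Hamiltonian ODE with the same Hamiltonian, and it gives the coefficients of that ODE.

The proof in \cite{BMXZ} starts from coordinates with $E=\diag(E_{11},0)$. A second transformation removes the algebraic variables from the differential equations, and a third makes $Q$ block diagonal. Each is justified through a congruence lemma for skew-adjoint operators. The reduced dissipation matrix is then shown to be semidefinite by comparing the energy balances of the two systems along all trajectories. We know of no other proof at this level of generality. The constant coefficient version in \cite[Theorem~2]{HMM} omits the third transformation but keeps the second. For constant coefficients and invertible $Q$, the elimination is done directly by a Schur complement in \cite[Section~2.1]{SBS}.

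Here we show that direct elimination suffices in general. The skew-adjointness and semidefiniteness conditions are both statements about a single quadratic form, and the reduced system has, term by term, the same form as the original one. The second and third transformations, the operator calculus and the argument along trajectories are therefore not needed. Besides the solvability of linear ODEs, the only outside result used is the smooth rank decomposition of $E$, which \cite{BMXZ} uses as well.

Several ideas are borrowed. The quadratic form is that of the Kalman--Yakubovich--Popov (KYP) inequality \cite{Wil}. Its relation to port-Hamiltonian structure is studied in \cite{CGH} for constant coefficient descriptor systems and in \cite{CGHMM} for time-varying ODEs. The idea of comparing the dissipation of the full and the reduced system comes from \cite{BMXZ}. Our pointwise version of it adapts the classical proof that Schur complements inherit a semidefinite symmetric part.

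Section~\ref{sec:def} fixes the notation and Section~\ref{sec:prop} introduces the quadratic form. The theorem is proved in Section~\ref{sec:one}. Section~\ref{sec:high} is a supplement on higher-index systems whose solutions do not involve derivatives of the input.

\section{Linear port-Hamiltonian differential-algebraic equations}\label{sec:def}

All coefficients in \eqref{sys} are real matrix functions on $\I=[t_0,t_f]$, with $x(t)\in\R^n$ and $u(t),y(t)\in\R^m$. The $n\times n$ functions $E,Q$ are of class $C^1$, the other coefficients are continuous, and $R=R^T$, $S=S^T$, $N=-N^T$. Invertibility and semidefiniteness are meant pointwise. With
\[
H=Q^TE,\quad L=J-R,\quad A=LQ-EK,\quad F=B-P,\quad G=B+P,\quad D=S+N,
\]
the system reads
\begin{equation}\label{short}
E\dot x=Ax+Fu,\qquad y=G^TQx+Du.
\end{equation}
Any continuous $F,G,D$ arise in this way from exactly one choice of $B,P,S,N$, namely
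\begin{equation}\label{split}
B=\tfrac12(G+F),\quad P=\tfrac12(G-F),\quad S=\tfrac12(D+D^T),\quad N=\tfrac12(D-D^T).
\end{equation}

\begin{definition}[{\cite[Definition~5]{BMXZ}}]\label{def}
System \eqref{sys} is a \emph{pHDAE} with Hamiltonian $\mathcal H(x)=\frac12x^THx$ if
\begin{itemize}
\item[i)] $H=H^T$ and $\dot H=Q^T(EK-JQ)+(EK-JQ)^TQ$;
\item[ii)] $H\ge0$;
\item[iii)] $W:=\mat{Q^TRQ&Q^TP\\P^TQ&S}\ge0$.
\end{itemize}
\end{definition}

In \cite{BMXZ}, condition i) is called skew-adjointness, and ii) is worded as a lower bound for $\mathcal H$ and then identified with $H\ge0$. The wording of ii) does not matter in Sections~\ref{sec:prop} and~\ref{sec:one}, where the condition is only passed on together with the Hamiltonian.

For continuous $u$, a \emph{solution} is a continuous $x$ with $Ex\in C^1$ that satisfies \eqref{short}, where $E\dot x$ stands for $\frac{d}{dt}(Ex)-\dot Ex$. This includes all classical solutions $x\in C^1$.

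\section{Properties of linear pHDAE systems}\label{sec:prop}

To a system \eqref{short} with symmetric $H$ we attach its \emph{dissipation form}
\begin{equation}\label{delta}
\delta(x,u)=u^T(G^TQx+Du)-(Qx)^T(Ax+Fu)-\tfrac12x^T\dot Hx .
\end{equation}
For each $t$ this is a quadratic form in the vectors $x\in\R^n$, $u\in\R^m$. It does not depend on how $A$ is expressed through $J$, $R$ and $K$.

\begin{lemma}\label{lem:crit}
Let $H=H^T\ge0$. Then \eqref{sys} is a pHDAE if and only if, for all $t,x,u$,
\[
\text{\rm(a)}\quad\delta(x,0)=(Qx)^TR(Qx),\qquad\qquad
\text{\rm(b)}\quad\delta(x,u)\ge0 .
\]
\end{lemma}

\begin{proof}
Since $G-F=2P$ and $u^TDu=u^TSu$,
\[
\delta(x,u)=\mat{x\\u}^TW\mat{x\\u}+x^T\Bigl(Q^T(EK-JQ)-\tfrac12\dot H\Bigr)x .
\]
Both (a) and i) say that the last term vanishes identically. When it does, (b) is iii).
\end{proof}

Along a classical solution, $\frac{d}{dt}\mathcal H=(Qx)^TE\dot x+\frac12x^T\dot Hx$. So for a pHDAE we also obtain
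\begin{equation}\label{bal}
u^Ty-\frac{d}{dt}\mathcal H(x)=\delta(x,u)=\mat{x\\u}^TW\mat{x\\u}\ge0 .
\end{equation}
This is the energy balance \cite[Theorem~11]{BMXZ}; see \cite{MM} for a similar derivation. We use it only in Section~\ref{sec:high}. Next we reprove the invariance property \cite[Theorem~12]{BMXZ}.

\begin{lemma}\label{lem:inv}
Let $U,V\in C^1(\I,\R^{n,n})$ be invertible. Substituting $x=V\tilde x$ in a pHDAE and multiplying the state equation by $U^T$ gives a pHDAE with the same Hamiltonian and coefficients
\begin{gather*}
\tilde E=U^TEV,\quad \tilde Q=U^{-1}QV,\quad \tilde J=U^TJU,\quad \tilde R=U^TRU,\\
\tilde K=V^{-1}(KV+\dot V),\quad \tilde F=U^TF,\quad \tilde G=U^TG,\quad \tilde D=D.
\end{gather*}
\end{lemma}

\begin{proof}
These coefficients give $\tilde A=U^T(AV-E\dot V)$, as the substitution requires, and $\tilde H=V^THV$. In the new dissipation form, $\dot V$ contributes $x^TH\dot V\tilde x$ to the second term of \eqref{delta} and $-x^TH\dot V\tilde x$ to the third. Hence $\tilde\delta(\tilde x,u)=\delta(x,u)$. Also $(\tilde Q\tilde x)^T\tilde R(\tilde Q\tilde x)=(Qx)^TR(Qx)$, so (a) and (b) carry over.
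\end{proof}

The derivative of $U$ was not used. Conditions i)--iii) are thus also preserved for continuous $U$, as allowed in \cite{BMXZ}.

\section{PHDAEs of differentiation-index at most one}\label{sec:one}

If $E\in C^1(\I,\R^{n,n})$ has constant rank, then there are orthogonal $U,V\in C^1(\I,\R^{n,n})$ such that $U^TEV=\diag(E_{11},0)$ with $E_{11}$ invertible \cite[Theorem~3.9]{KM}. By Lemma~\ref{lem:inv} we may therefore assume that
\begin{equation}\label{semi}
E=\mat{E_{11}&0\\0&0},\qquad E_{11}\text{ invertible},
\end{equation}
and we partition all vectors and matrices accordingly. Solutions then have $x_1\in C^1$ and $x_2\in C^0$. As in \cite[Section~5]{BMXZ}, \emph{differentiation-index at most one} ($\mu=\nu=0$ in the notation there) means that $A_{22}$ is invertible or absent.

\begin{theorem}\label{main}
Let \eqref{sys} be a pHDAE of differentiation-index at most one with $E$ of constant rank, written in any coordinates in which \eqref{semi} holds. Then $Q_{12}=0$, the blocks $L_{22}$ and $Q_{22}$ are invertible, and the following statements hold.
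\begin{enumerate}
\item For every continuous $u$ and every $x_{1,0}$ there is exactly one solution with $x_1(t_0)=x_{1,0}$. Its first component and its output are given by
\begin{equation}\label{red}
E_{11}\dot x_1=\hat Ax_1+\hat Fu,\qquad y=\hat G^TQ_{11}x_1+\hat Du,
\end{equation}
where
\begin{align*}
\hat A&=A_{11}-A_{12}A_{22}^{-1}A_{21},&\hat F&=F_1-A_{12}A_{22}^{-1}F_2,\\
\hat G&=G_1-L_{21}^TL_{22}^{-T}G_2,&\hat D&=D-G_2^TL_{22}^{-1}F_2 .
\end{align*}
Its second component is determined by
\begin{equation}\label{con}
L_{22}Q_{22}x_2=-(L_{21}Q_{11}+L_{22}Q_{21})x_1-F_2u .
\end{equation}
An initial value $x(t_0)$ is consistent if and only if \eqref{con} holds at $t_0$.

\item System \eqref{red} is a pHDAE with Hamiltonian $\frac12x_1^TQ_{11}^TE_{11}x_1=\mathcal H(x)$. Its coefficients $\hat B,\hat P,\hat S,\hat N$ come from $\hat F,\hat G,\hat D$ by \eqref{split}, and
\[
\hat J=Y^TJY,\quad \hat R=Y^TRY,\quad \hat K=K_{11}-K_{12}A_{22}^{-1}A_{21},
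\quad\text{where } Y=\mat{I\\-L_{22}^{-1}L_{21}} .
\]

\item If, in addition,
\begin{equation}\label{nf}
Q_{21}=0\qquad\text{and}\qquad L_{12}Q_{22}=E_{11}K_{12},
\end{equation}
then $\hat F=F_1$, and part~2 also holds with $(\hat J,\hat R,\hat K)=(J_{11},R_{11},K_{11})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $H=\mat{Q_{11}^TE_{11}&0\\Q_{12}^TE_{11}&0}$ is symmetric and positive semidefinite. Hence $Q_{12}=0$ and
\begin{equation}\label{H}
H=\diag(\hat H,0),\qquad \hat H:=Q_{11}^TE_{11}=\hat H^T\ge0 .
\end{equation}
It follows that $A_{22}=L_{22}Q_{22}$, so both square factors are invertible.

Fix $t$ and vectors $x_1,u$. Let $x_2$ be the unique solution of the second block row of the state equation, $A_{21}x_1+A_{22}x_2+F_2u=0$, which is \eqref{con}. In terms of $z=Qx$ this row reads $L_{21}z_1+L_{22}z_2+F_2u=0$. Thus
\begin{equation}\label{z}
z_1=Q_{11}x_1,\qquad z_2=-L_{22}^{-1}(L_{21}z_1+F_2u).
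\end{equation}
Inserting $x_2$ into the first block row and $z_2$ into the output gives
\begin{equation}\label{elim}
Ax+Fu=\mat{\hat Ax_1+\hat Fu\\0},\qquad G^Tz+Du=\hat G^Tz_1+\hat Du .
\end{equation}
This proves part~1, because \eqref{red} is a linear ODE with continuous coefficients and invertible $E_{11}$.

Let $\hat\delta$ be the dissipation form of \eqref{red}. By \eqref{H} and \eqref{elim}, each of the three terms in \eqref{delta} equals the corresponding term of $\hat\delta$. Therefore
\begin{equation}\label{key}
\hat\delta(x_1,u)=\delta(x,u)\ge0 ,
\end{equation}
which is (b). By Lemma~\ref{lem:crit}, parts~2 and~3 now require only $\hat A=(\hat J-\hat R)Q_{11}-E_{11}\hat K$ and (a).

For part~2 take $u=0$, so that $x_2=-A_{22}^{-1}A_{21}x_1$ and, by \eqref{z}, $z=Yz_1$. Then \eqref{elim} and \eqref{key} give
\begin{gather*}
\hat Ax_1=Y^TAx=Y^T(Lz-EKx)=(\hat J-\hat R)z_1-E_{11}\hat Kx_1,\\
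\hat\delta(x_1,0)=\delta(x,0)=z^TRz=z_1^T\hat Rz_1 .
\end{gather*}

For part~3, condition \eqref{nf} says that $Q$ is block diagonal and $A_{12}=0$. Hence $\hat F=F_1$ and
\[
\hat A=A_{11}=(J_{11}-R_{11})Q_{11}-E_{11}K_{11},\qquad
\hat\delta(x_1,0)=\delta\Bigl(\mat{x_1\\0},0\Bigr)=z_1^TR_{11}z_1 .\qedhere
\]
\end{proof}

\begin{remark}
Conditions \eqref{semi} and \eqref{nf} are the normal form assumed in \cite[Theorem~19]{BMXZ}, and parts~1 and~3 are that theorem. Indeed, \eqref{con} becomes $L_{22}Q_{22}x_2=-L_{21}Q_{11}x_1-(B_2-P_2)u$, and \eqref{split} with $L_{21}^T=J_{21}^T-R_{12}$ gives the coefficients stated there:
\begin{align*}
\hat B&=B_1-\tfrac12(J_{21}^T-R_{12})L_{22}^{-T}(B_2+P_2),\\
\hat P&=P_1-\tfrac12(J_{21}^T-R_{12})L_{22}^{-T}(B_2+P_2),\\
\hat S&=S-\tfrac12\bigl[(B_2+P_2)^TL_{22}^{-1}(B_2-P_2)+(B_2-P_2)^TL_{22}^{-T}(B_2+P_2)\bigr],\\
\hat N&=N-\tfrac12\bigl[(B_2+P_2)^TL_{22}^{-1}(B_2-P_2)-(B_2-P_2)^TL_{22}^{-T}(B_2+P_2)\bigr].
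\end{align*}
Parts~1 and~2 show that the reduction does not depend on reaching this normal form.
\end{remark}

Avoiding the normal form also saves smoothness. The change of variables that produces it is built from $J$, $R$ and $K$, which are only assumed to be continuous.

\begin{example}
Let $j:\I\to\R$ be continuous but not differentiable. Take $Q=I$, let $K,P,S,N$ vanish, and put
\[
E=\mat{1&0\\0&0},\qquad J=\mat{0&j\\-j&0},\qquad R=\mat{0&0\\0&1},\qquad B=\mat{0\\1}.
\]
Theorem~\ref{main} gives the port-Hamiltonian ODE $\dot x_1=-j^2x_1+ju$, $y=-jx_1+u$, with $\hat J=\hat K=0$, $\hat R=j^2$ and $\hat\delta=(u-jx_1)^2$. A transformation as in Lemma~\ref{lem:inv} that keeps the form \eqref{semi} has lower triangular $U$ and $V$. To achieve \eqref{nf} it must satisfy $U_{21}=jU_{11}$ and $V_{21}=jV_{11}$, which is impossible for invertible $V\in C^1$.
\end{example}

\section{Higher index pHDAE systems}\label{sec:high}

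The procedure of \cite[Section~6]{BMXZ} uses transformations as in Lemma~\ref{lem:inv} to reach a $3\times3$ block form. In it the hidden constraints read $x_3=0$, the last block column of $E$ vanishes, and $Q_{31}=0$, $Q_{32}=0$. The last block row and column are then deleted. For the remaining system, $\mathcal H$, $\delta$ and $(Qx)^TR(Qx)$ are the restrictions of the original forms to $x_3=0$. By Lemma~\ref{lem:crit} it is a pHDAE, and Theorem~\ref{main} applies whenever it has index at most one and a leading coefficient of constant rank.

One can instead regularize with no regard to structure and recover the structure afterwards.

\begin{hypothesis}\label{hyp}
There are $V\in C^1(\I,\R^{n,d})$ of full column rank, $Z\in C^1(\I,\R^{n,m})$ and continuous $\hat A,\hat F$ such that, for every $u\in C^1$, the classical solutions of \eqref{short} are the functions $x=V\xi+Zu$ with $\dot\xi=\hat A\xi+\hat Fu$.
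\end{hypothesis}

Suppose, for instance, that the regularization described in \cite[Section~4]{BMXZ} yields an equivalent system $E_d\dot x=A_dx+F_du$, $0=A_cx+F_cu$ with $C^1$ coefficients and invertible $[E_d^T\ A_c^T]$. Then the hypothesis holds with $\xi=E_dx$. Under the hypothesis, \eqref{short} is described by
\begin{equation}\label{ode}
\dot\xi=\hat A\xi+\hat Fu,\qquad y=\hat C\xi+\hat Du,
\end{equation}
where $\hat C=G^TQV$ and $\hat D=D+G^TQZ$. The next result passes from a KYP inequality to a port-Hamiltonian representation, in the spirit of \cite{CGHMM}, but with continuous coefficients.

\begin{theorem}\label{high}
Let \eqref{sys} be a pHDAE satisfying Hypothesis~\ref{hyp}, and put $\hat H=V^THV$. Then $\mathcal H(x)=\frac12\xi^T\hat H\xi$. System \eqref{ode} can be written as a pHDAE with invertible leading coefficient and this Hamiltonian if and only if $\hat H$ has constant rank.
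\end{theorem}

\begin{proof}
At any given time, the values of $\xi$, $u$ and $\dot u$ can be prescribed freely. The only term of the state equation that contains $\dot u$ is $EZ\dot u$. Hence $EZ=0$, so $HZ=0$ and $\mathcal H(x)=\frac12\xi^T\hat H\xi$. Now \eqref{bal} gives, for all $t,\xi,u$,
\[
\hat\delta(\xi,u):=u^T(\hat C\xi+\hat Du)-(\hat H\xi)^T(\hat A\xi+\hat Fu)-\tfrac12\xi^T\dot{\hat H}\xi\ge0 .
\]
Write $\hat\delta(\xi,0)=\xi^TM\xi$ with $M=-\frac12(\dot{\hat H}+\hat H\hat A+\hat A^T\hat H)\geq0$.

Let $\hat H$ have constant rank. By the rank decomposition quoted in Section~\ref{sec:one}, its Moore--Penrose inverse $\hat H^+$ is $C^1$, and so is the orthogonal projector $\Pi=I-\hat H^+\hat H$ onto its kernel. Differentiating $\hat H\Pi=0$ gives $\Pi\dot{\hat H}\Pi=0$. Hence $\hat\delta(\xi,0)=0$ for $\xi\in\ker\hat H$. A zero of a nonnegative quadratic form lies in the kernel of its symmetric matrix, so $M\xi=0$ and $\hat C\xi=\hat F^T\hat H\xi=0$ for these $\xi$. Thus
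\[
M=\hat H\hat R\hat H,\quad \hat C=\hat G^T\hat H,\qquad\text{where}\quad
\hat R=\hat H^+M\hat H^+,\quad \hat G=\hat H^+\hat C^T .
\]
Lemma~\ref{lem:crit} now applies with $\hat E=I$, $\hat Q=\hat H$, $\hat J=0$ and $\hat K=-\hat A-\hat R\hat H$.

Conversely, for a representation with invertible $\hat E$ and $\hat Q^T\hat E=\hat H$, condition i) reads $\dot{\hat H}=\hat H\Theta+\Theta^T\hat H$ with $\Theta=\hat K-\hat E^{-1}\hat J\hat Q$. If $\Phi$ is a fundamental matrix of $\dot\Phi=-\Theta\Phi$, then $\Phi^T\hat H\Phi$ is constant, and hence so is the rank of $\hat H$.
\end{proof}

\begin{remark}
If $Q$ is invertible and $EV$ has full column rank, then $\ker H=\ker E$ and $\hat H>0$, so the rank condition holds. In general the rank of $\hat H$ is nonincreasing, as is known for storage functions \cite{MH}: if $\Phi$ is a fundamental matrix of $\dot\xi=\hat A\xi$, then $\Phi^T\hat H\Phi\ge0$ has derivative $-2\Phi^TM\Phi\le0$, so its kernel can only grow. The rank therefore changes at most $d$ times. A drop occurs for $(1-t)\dot x=0$ on $[0,1]$, with $Q=V=1$, $J=R=\frac12$, $K=0$ and no ports.
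\end{remark}

\section*{Conclusion}

For a linear pHDAE of index at most one with $E$ of constant rank, solving the constraint preserves the dissipation form. This gives the reduction theorem of \cite{BMXZ}, including its formulas, without a decoupling normal form. Under Hypothesis~\ref{hyp} the same form handles higher index, where the only possible obstruction is a drop in the rank of the reduced Hamiltonian.

\end{document}
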